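\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Efficient Post-Selection Inference in Three-Dimensional Panel Data: Sharp Sparsity Thresholds and the Shortest Honest Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Researchers restrict the fixed effects of an $N\times M\times T$ panel in order to gain precision.
Chiang, Rodrigue and Sasaki (2023) prove asymptotic normality after such restrictions are selected by the lasso, but their variance formula is that of the unrestricted estimator.
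We determine when sparsity of the fixed effects improves inference, and by how much.
Let $s_1$ origins and $s_2$ destinations violate a parsimonious specification, by arbitrary amounts.
If $s_1=o(\sqrt N)$ and $s_2=o(\sqrt M)$, our estimator is uniformly equivalent to the oracle that knows the violations, and these thresholds are sharp.
For all limits of $s_1/\sqrt N$ and $s_2/\sqrt M$, we find the exact asymptotic minimax length of honest equal-tailed confidence intervals, and we attain it.
The bound is for a fixed number of regressors and homoskedastic errors.
The validity theory allows high-dimensional regressors and skewed, heteroskedastic, serially correlated errors.
\end{abstract}

\section{Introduction}\label{sec:intro}

A three-dimensional panel records an outcome for each origin $i\le N$, destination $j\le M$ and period $t\le T$.
The literature that follows M\'aty\'as (1997) works with models of the form
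\begin{equation}\label{eq:intro}
y_{ijt}=x_{ijt}'\beta+\lambda_t+\alpha_{it}+\gamma_{jt}+\eps_{ijt}.
\end{equation}
In a gravity equation, $y_{ijt}$ is a log trade flow, $\alpha_{it}$ and $\gamma_{jt}$ are exporter and importer effects, and one coordinate $\beta_l$ may be the effect of a trade agreement.
The \emph{saturated} estimator leaves all the fixed effects unrestricted.
It therefore discards the variation of the regressors between exporters and between importers.
A parsimonious specification, such as time-invariant country effects, uses that variation, but a single country that violates it can cause an arbitrarily large bias.

Chiang, Rodrigue and Sasaki (2023), henceforth CRS, select the fixed effects by the lasso and de-bias the result.
Their main result (Theorem 1 and Corollary 1)\footnote{We use the statements and numbering of their April 2019 version, arXiv:1904.00211.} is $\sqrt{NM}$-asymptotic normality under the condition
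\begin{equation}\label{eq:crs}
(s\vee s_l)\log(p\vee NM)=o\big(\sqrt{N\wedge M}\big).
\end{equation}
Here $p$ counts all parameters, $s$ counts the nonzero slopes and non-negligible fixed effects, and $s_l$ is the sparsity of the regression of the $l$-th regressor on the other regressors and the dummies.
They conjecture that the result is uniform.
With nonrandom regressors, their variance formula is that of the saturated estimator.
Their theory thus shows that selection does no first-order harm, but not that it helps.

This paper determines how much it can help.
Let $s_1$ and $s_2$ bound the numbers of origins and destinations that violate the parsimonious specification.
We obtain three results.
\begin{enumerate}
\item We construct an estimator that is asymptotically equivalent, uniformly over the fixed effects, to an \emph{oracle} that knows the violations, provided that $s_1=o(\sqrt N)$ and $s_2=o(\sqrt M)$ (Theorem \ref{thm:main} and Corollary \ref{cor:oracle}).
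These conditions have no logarithmic factor, the violations can have any size, and no nodewise sparsity is needed.
The oracle variance can be an arbitrarily small fraction of the saturated variance.
\item If $s_1/\sqrt N\to c_1$ and $s_2/\sqrt M\to c_2$ in $[0,\infty]$, we find the minimax length of honest equal-tailed intervals, including its constant, and our interval attains it (Theorem \ref{thm:bound}).
It equals the oracle length at $c_1=c_2=0$ and the saturated length at $c_1=c_2=\infty$.
\item We find the smallest variance of any uniformly asymptotically normal and centered estimator, at every sparsity level (Corollary \ref{cor:var}).
In particular, the thresholds in the first result cannot be improved.
\end{enumerate}
The last two results are for a fixed number of regressors and homoskedastic errors.
Using the variation between origins requires $N=o(M^2)$, and using the variation between destinations requires $M=o(N^2)$.
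Remark \ref{rem:compare} compares our other assumptions with those of CRS.

{\bf Related Literature}
Lu, Miao and Su (2018) select among fixed effect specifications in three-dimensional panels.
Weidner and Zylkin (2021) study bias in gravity models with unrestricted effects.
For two-dimensional panels, uniformly valid inference with many regressors is obtained by Belloni, Chernozhukov, Hansen and Kozbur (2016) after de-meaning, and by Kock and Tang (2019) with weakly sparse fixed effects.
The special case of our estimator that uses only de-meaned data is in the spirit of the former paper, and we claim no novelty for it.
De-biasing is due to Zhang and Zhang (2014), van de Geer, B\"uhlmann, Ritov and Dezeure (2014), and Javanmard and Montanari (2014), from whom we take the choice of weights by a convex program.
Van de Geer (2019) shows that de-biased estimators can beat the usual variance formula when the nodewise regression is dense.
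Our gains arise in such designs.

After averaging over destinations, the violations become mean-shift outliers.
Regression with such outliers is studied by She and Owen (2011) and by Fan, Tang and Shi (2018), who give sufficient conditions for oracle efficiency with i.i.d.\ regressors.
In the Gaussian location model, Kotekal and Gao (2024) find the minimax rate, which ceases to be parametric beyond a square-root number of outliers.
Wang, Chai and Gao (2026) find rates for intervals when that number is unknown.
These two papers are the closest work on optimality, and their results hold up to constants.
In a panel the parametric rate is always available, so the whole question concerns the constant.
Minsker and Ndaoud (2021) combine robustness with efficiency through self-normalized block means, and Forneron (2023) does so through bias correction.

Trading variance against worst-case bias, and proving optimality by a hardest testing problem, goes back to Huber (1968).
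See Rieder (1994) for shrinking gross-error neighborhoods, and Donoho (1994), Armstrong and Koles\'ar (2018) and Armstrong, Koles\'ar and Kwon (2020) for convex parameter spaces.
We follow this plan.
Our parameter space is unbounded and not convex, so a linear estimator with finite worst-case bias cannot use the between variation.
The work lies in solving the resulting nonlinear problem, and in attaining its Gaussian solution with non-Gaussian errors that are shared by the origin and destination averages.

{\bf Organization:}
Section \ref{sec:model} sets up the model and Section \ref{sec:method} describes the procedure.
Section \ref{sec:theory} states the main results, and Section \ref{sec:suff} gives sufficient conditions for the high-level assumptions.
Section \ref{sec:example} works out an example and Section \ref{sec:disc} concludes.
Proofs are in the appendix.

\section{The Model Framework}\label{sec:model}

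Stack the $T$ periods of (\ref{eq:intro}) to obtain
\begin{equation}\label{eq:model}
y_{ij}=X_{ij}\beta+\lambda+\alpha_i+\gamma_j+\eps_{ij},
\end{equation}
where $X_{ij}$ is $T\times k$ and $y_{ij},\lambda,\alpha_i,\gamma_j,\eps_{ij}\in\R^T$.
We call $i$ a row and $j$ a column.
The regressors and fixed effects are treated as nonrandom, so their relation to each other is unrestricted.
We fix $T$ and let $N,M\to\infty$ along a sequence.
The dimension $k$, the parameters and the error laws may change along the sequence.
Put
\[
n=NM,\qquad m=N\wedge M,\qquad L=\log(k\vee n).
\]
We write $|\cdot|$ for the Euclidean norm and $e_l$ for the $l$-th unit vector.
The symbol $Z$ denotes a standard normal variable or vector, $\varphi$ its density, and $\Phi$ the normal distribution function.
Row, column and overall averages are written $\bar y_{i\cdot}$, $\bar y_{\cdot j}$ and $\bar y$, and $\ddot y_{ij}=y_{ij}-\bar y_{i\cdot}-\bar y_{\cdot j}+\bar y$.

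For $g=1,2$, fix a $T_g\times T$ matrix $A_g$ with orthonormal rows.
The parsimonious specification is
\[
A_1\alpha_i=0\quad\text{and}\quad A_2\gamma_j=0 .
\]
It may fail arbitrarily for $s_1$ rows and $s_2$ columns, whose identities are unknown.
The remaining components of $\alpha_i$ and $\gamma_j$, and all of $\lambda$, are unrestricted.
The choice $A_1=A_2=I_T$ gives the framework of CRS, where all country effects are subject to selection.
If the rows of $A_g$ span the vectors orthogonal to $(1,\dots,1)'$, time-invariant country effects are unrestricted and only their time variation is sparse.
Unrestricted pair effects can also be added when $T\ge2$: premultiplying by the latter matrix removes them and gives (\ref{eq:model}) with $T-1$ periods.

Define $U_{1i}=A_1(\bar X_{i\cdot}-\bar X)$, $U_{2j}=A_2(\bar X_{\cdot j}-\bar X)$, and
\[
G_0=\frac1n\sum_{i,j}\ddot X_{ij}'\ddot X_{ij},\qquad
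G_1=\frac1N\sum_iU_{1i}'U_{1i},\qquad
G_2=\frac1M\sum_jU_{2j}'U_{2j},\qquad G=G_0+G_1+G_2 .
\]
With $\lambda_1=A_1(\bar X\beta+\lambda+\bar\gamma)$, the row averages satisfy
\begin{equation}\label{eq:row}
A_1\bar y_{i\cdot}=U_{1i}\beta+\lambda_1+A_1\alpha_i+A_1\bar\eps_{i\cdot}.
\end{equation}
Throughout, column quantities are defined from row quantities by exchanging $(1,i,N,\alpha)$ with $(2,j,M,\gamma)$.

Suppose for the moment that $G_0$ is invertible and that the $\eps_{ij}$ are independent with covariance $\sigma^2I_T$.
After scaling by $\sqrt n$, the saturated estimator of $\beta_l$ has variance $\sigma^2e_l'G_0^{-1}e_l$.
By the Frisch--Waugh theorem, this is also the variance $\Theta_l'\Omega\Theta_l$ of CRS once redundant dummies are deleted.
The oracle least squares estimator, which knows all $A_1\alpha_i$ and $A_2\gamma_j$, has variance $\sigma^2e_l'G^{-1}e_l$.

\section{Overview of the Method}\label{sec:method}

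We start from a linear de-biased estimator and pass each row and column average through a bounded function.
Call $\psi:\R\to\R$ a \emph{score} if it is odd and six times continuously differentiable, $E\psi'(Z)=1$, and
$\|\psi\|_*:=\sup_x\{|\psi(x)|+|x\psi'(x)|\}<\infty$.
Its \emph{maximal bias} is
\[
b(\psi)=\sup_{a\in\R}|E\psi(Z+a)| .
\]
Since $E[Z\psi(Z)]=1$, every score has $E\psi(Z)^2\ge1$ and $\|\psi\|_*\ge1$.
An example is
\begin{equation}\label{eq:welsch}
\psi^{(\tau)}(x)=(1+\tau^{-2})^{3/2}\,x\,e^{-x^2/(2\tau^2)},\qquad\tau\ge1 .
\end{equation}
It performs a smooth selection.
A row with a small $t$-statistic is pooled with the others, while a row with a large one is in effect given its own fixed effect.
\bigskip

\noindent{\bf Step 1:}
Compute a preliminary estimator $\widehat\beta$, for example
\begin{equation}\label{eq:lasso}
\widehat\beta\in\arg\min_{v}\ \frac1{2n}\sum_{i,j}|\ddot y_{ij}-\ddot X_{ij}v|^2+\mu\|v\|_1 ,
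\end{equation}
and the residuals $\widehat\eps_{ij}=\ddot y_{ij}-\ddot X_{ij}\widehat\beta$.
Let $\widehat\lambda_1$ be the unique solution, coordinate by coordinate, of
\[
\sum_i\tanh\big\{\sqrt M(A_1\bar y_{i\cdot}-U_{1i}\widehat\beta-\widehat\lambda_1)\big\}=0 .
\]

\noindent{\bf Step 2:}
Without using the outcomes, choose weights $w_{ij}\in\R^T$, $u_{1i}\in\R^{T_1}$, $u_{2j}\in\R^{T_2}$ and scores $\psi_{1i},\psi_{2j}$ that satisfy Assumption \ref{a:weights} below.
Put
\[
\omega_{ij}=w_{ij}+A_1'u_{1i}+A_2'u_{2j},\qquad d_{1i}=u_{1i}/|u_{1i}| ,
\]
where $d_{1i}$ is any unit vector if $u_{1i}=0$.
\bigskip

\noindent{\bf Step 3:}
For each row, compute
\[
\widehat\sigma_{1i}^2=\frac1M\sum_j(d_{1i}'A_1\widehat\eps_{ij})^2,\quad
\widehat\kappa_{1i}=\frac1M\sum_j(d_{1i}'A_1\widehat\eps_{ij})^3,\quad
\widehat\xi_{1i}=\sqrt M\,d_{1i}'(A_1\bar y_{i\cdot}-U_{1i}\widehat\beta-\widehat\lambda_1),
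\]
and
\begin{equation}\label{eq:chi}
\widehat\chi_{1i}=\widehat\sigma_{1i}\,\psi_{1i}\Big(\frac{\widehat\xi_{1i}}{\widehat\sigma_{1i}}\Big)
+\frac{\widehat\kappa_{1i}\,E\psi_{1i}'''(Z)}{3\sqrt M\,\widehat\sigma_{1i}^2},
\end{equation}
with $\widehat\chi_{1i}=0$ if $\widehat\sigma_{1i}=0$.
The estimator is
\begin{equation}\label{eq:est}
\widetilde\beta_l=\widehat\beta_l+\frac1n\sum_{i,j}w_{ij}'\widehat\eps_{ij}
+\frac1{N\sqrt M}\sum_i|u_{1i}|\widehat\chi_{1i}+\frac1{M\sqrt N}\sum_j|u_{2j}|\widehat\chi_{2j}.
\end{equation}
The last term of (\ref{eq:chi}) is a skewness correction of the kind used for $t$-statistics by Johnson (1978).
Without it, $\sqrt n(\widetilde\beta_l-\beta_l)$ can have biases of order $\sqrt{N/M}$ and $\sqrt{M/N}$ even when the parsimonious specification is correct.
\bigskip

\noindent{\bf Step 4:}
Compute
\begin{align*}
\widehat V&=\frac1n\sum_{i,j}(\omega_{ij}'\widehat\eps_{ij})^2
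+\frac1N\sum_i|u_{1i}|^2\widehat\sigma_{1i}^2\{E\psi_{1i}(Z)^2-1\}
+\frac1M\sum_j|u_{2j}|^2\widehat\sigma_{2j}^2\{E\psi_{2j}(Z)^2-1\},\\
\widehat B&=\frac{s_1}{\sqrt N}\max_i|u_{1i}|\widehat\sigma_{1i}b(\psi_{1i})+\frac{s_2}{\sqrt M}\max_j|u_{2j}|\widehat\sigma_{2j}b(\psi_{2j}).
\end{align*}
For a critical value $z>0$, such as $1.96$, report
\begin{equation}\label{eq:ci}
\widetilde\beta_l\pm\big(z\widehat V^{1/2}+\widehat B\big)/\sqrt n .
\end{equation}

\section{The Main Theory}\label{sec:theory}

\subsection{Asymptotic Normality and Honesty}

The constants $K$ and $K'$ below do not depend on $(N,M)$.

\begin{assumption}[Moments]\label{a:mom}
(1) The vectors $\eps_{ij}$ are independent, with $E\eps_{ij}=0$, $E|\eps_{ij}|^8\le K$ and $E\eps_{ij}\eps_{ij}'\succeq K^{-1}I_T$.
(2) $\max_{l'\le k}n^{-1}\sum_{i,j}|X_{ij}e_{l'}|^4\le K$ and $L=o(m)$.
\end{assumption}

\begin{assumption}[Weights and Scores]\label{a:weights}
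(1) Every row sum and every column sum of $(w_{ij})$ is zero, $\sum_iu_{1i}=0$ and $\sum_ju_{2j}=0$.
Moreover, $n^{-1}\sum_{i,j}|w_{ij}|^4$, $|u_{1i}|$ and $|u_{2j}|$ are at most $K'$.
(2) $\|n^{-1}\sum_{i,j}X_{ij}'\omega_{ij}-e_l\|_\infty\le K'\sqrt{L/m}$.
(3) The derivatives of orders one to six of all the scores are bounded by $K'$.
\end{assumption}

\begin{assumption}[Approximate Sparsity]\label{a:sparse}
Either all $u_{1i}$ are zero, or the following three conditions hold.
(1) $N=o(M^2)$.
(2) For some set $S_1$ of at most $s_1$ rows,
\[
M\sum_{i\notin S_1}|A_1\alpha_i|^2=o(\sqrt N)\qquad\text{and}\qquad\sqrt{M/N}\sum_{i\notin S_1}u_{1i}'A_1\alpha_i=o(1).
\]
(3) $s_1\max_i\|\psi_{1i}\|_*=O(\sqrt N)$.
The same alternative holds for the columns.
\end{assumption}

\begin{assumption}[Preliminary Estimator]\label{a:prelim}
The error $\delta=\widehat\beta-\beta$ satisfies $n\delta'G\delta=o_p(\sqrt m)$ and $\|\delta\|_1=o_p\big(\sqrt{m/(nL)}\big)$.
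\end{assumption}

Assumption \ref{a:sparse} (2) is automatic under exact sparsity, and it also permits every fixed effect to be nonzero.
Let $\sigma_{1i}^2=M^{-1}\sum_jE(d_{1i}'A_1\eps_{ij})^2$.
Define $V$ and $\overline B$ like $\widehat V$ and $\widehat B$, with $E(\omega_{ij}'\eps_{ij})^2$, $\sigma_{1i}$ and $\sigma_{2j}$ in place of $(\omega_{ij}'\widehat\eps_{ij})^2$, $\widehat\sigma_{1i}$ and $\widehat\sigma_{2j}$.

\begin{theorem}[Asymptotic Normality]\label{thm:main}
Under Assumptions \ref{a:mom}--\ref{a:prelim}, $V$ is bounded and bounded away from zero, and there are nonrandom numbers $B$ with $|B|\le\overline B$ such that
\[
V^{-1/2}\big\{\sqrt n(\widetilde\beta_l-\beta_l)-B\big\}\leadsto N(0,1).
\]
Moreover, $\widehat V-V=o_p(1)$ and $\widehat B-\overline B=o_p(1)$.
The interval (\ref{eq:ci}) therefore lies entirely above $\beta_l$ with probability at most $\Phi(-z)+o(1)$, and likewise entirely below.
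\end{theorem}

Appendix \ref{app:main} contains the proof.
The theorem holds along every sequence of data generating processes that satisfies the assumptions.
Its conclusions are therefore uniform over any sequence of classes all of whose selections satisfy them.
The same is true of the next result.

\begin{corollary}[Oracle Equivalence]\label{cor:oracle}
Use the score $\psi^{(\tau_1)}$ for all rows and $\psi^{(\tau_2)}$ for all columns, where $\tau_1,\tau_2\to\infty$.
Suppose that Assumptions \ref{a:mom}--\ref{a:prelim} hold, that $\tau_1s_1=o(\sqrt N)$ unless all $u_{1i}$ vanish, and that $\tau_2s_2=o(\sqrt M)$ unless all $u_{2j}$ vanish.
Then
\[
\sqrt n(\widetilde\beta_l-\beta_l)=\frac1{\sqrt n}\sum_{i,j}\omega_{ij}'\eps_{ij}+o_p(1)
\qquad\text{and}\qquad
\widehat V^{-1/2}\sqrt n(\widetilde\beta_l-\beta_l)\leadsto N(0,1).
\]
\end{corollary}

Appendix \ref{app:oracle} contains the proof.
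Suitable $\tau_1,\tau_2$ exist whenever $s_1=o(\sqrt N)$ and $s_2=o(\sqrt M)$.
The single choice $\tau_1=\tau_2=\log m$ already covers all numbers of violations permitted by (\ref{eq:crs}).
The leading term is that of the linear de-biased estimator with weights $\omega_{ij}$, computed after the true $A_1\alpha_i$ and $A_2\gamma_j$ have been removed from the data.

\begin{remark}[Comparison with CRS]\label{rem:compare}
The two conditions in Assumption \ref{a:sparse} (2) are the counterparts of Assumptions 2 (2) and 1 (ii) of CRS.
We drop their bound on the norm of the parameters and their nodewise sparsity.
A condition like (\ref{eq:crs}) is needed only for the number of nonzero slopes (Section \ref{sec:suff}).
The two sets of assumptions are not nested, however.
We bound the error moments and covariances pair by pair, given the regressors, whereas CRS bound averages of unconditional moments.
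Our estimator also differs from theirs, so we obtain honest inference for their problem without settling the conjecture for their particular estimator.
\end{remark}

\subsection{The Efficiency Bound}

\begin{assumption}[Limiting Design]\label{a:design}
The dimension $k$ and the index $l$ are fixed, Assumption \ref{a:mom} (2) holds, $N=o(M^2)$, $M=o(N^2)$, and $G_0\to\Gamma_0\succ0$.
The empirical distributions of $(U_{1i})$ and $(U_{2j})$ converge weakly to the laws of random matrices $U_1$ and $U_2$.
Finally, $s_1/\sqrt N\to c_1$ and $s_2/\sqrt M\to c_2$, with $c_1,c_2\in[0,\infty]$.
\end{assumption}

The fourth moment bound gives $EU_g=0$ and $G_g\to\Gamma_g:=EU_g'U_g$.
For $I\subset\{1,2\}$, put
\[
V_I=e_l'\Big(\Gamma_0+\sum_{g\in I}\Gamma_g\Big)^{-1}e_l .
\]
Thus $\sigma^2V_\emptyset$ is the saturated variance and $\sigma^2V_{\{1,2\}}$ is the oracle variance.

Let $\mathcal P$ be the class of models (\ref{eq:model}) that satisfy Assumption \ref{a:mom} (1) and have $A_1\alpha_i\ne0$ for at most $s_1$ rows and $A_2\gamma_j\ne0$ for at most $s_2$ columns.
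Let $\mathcal P_\sigma\subset\mathcal P$ impose $E\eps_{ij}\eps_{ij}'=\sigma^2I_T$, and let $\mathcal G_\sigma\subset\mathcal P_\sigma$ also impose normality.
We fix $\sigma$ and take $K$ large enough that $\mathcal G_\sigma$ is not empty.
For $z>0$, an interval $CI=[\underline\beta,\overline\beta]$ is \emph{honest} over a class if
\[
\limsup\ \sup_PP(\underline\beta>\beta_l)\le\Phi(-z)
\qquad\text{and}\qquad
\limsup\ \sup_PP(\overline\beta<\beta_l)\le\Phi(-z),
\]
where the suprema run over that class.

The bound involves one universal function.
Let $\Psi$ be the set of infinitely differentiable scores with compact support, and define
\[
\rho(\tau)=\inf\{E\psi(Z)^2:\ \psi\in\Psi,\ b(\psi)\le\tau\},\qquad\tau>0 .
\]
Lemma \ref{lem:rho} shows that
\begin{equation}\label{eq:rho}
1+\frac{\tau^2}{\sinh(4\tau^2)-4\tau^2}\ \le\ \rho(\tau)\ \le\ \tau^2\sinh(\tau^{-2}).
\end{equation}
For bounded measurable functions $u_g=u_g(U_g)\in\R^{T_g}$ with $Eu_g=0$, and numbers $\tau_g\in[0,\infty)$, let
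\[
q(u)=e_l-\sum_{g=1}^2EU_g'u_g,\qquad
\mathcal V(u,\tau)=q(u)'\Gamma_0^{-1}q(u)+\sum_{g=1}^2E\Big[|u_g|^2\rho\Big(\frac{\tau_g}{|u_g|}\Big)\Big].
\]
The integrand is zero where $u_g=0$, and we set $\rho(0)=\infty$ and $\infty\cdot0=0$.
Define
\begin{equation}\label{eq:H}
H_z(c_1,c_2)=\inf_{u,\tau}\Big\{z\sqrt{\mathcal V(u,\tau)}+c_1\tau_1+c_2\tau_2\Big\}.
\end{equation}

\begin{theorem}[Shortest Honest Intervals]\label{thm:bound}
Suppose that Assumption \ref{a:design} holds, and let $z>0$.
\begin{enumerate}
\item[(i)] There are weights and scores, not depending on $\sigma$, for which the interval (\ref{eq:ci}), with $\mu=0$ in (\ref{eq:lasso}), is honest over $\mathcal P$ and satisfies
\[
\sup_{P\in\mathcal P_\sigma}P\big(\sqrt n\len(CI)>2\sigma H'\big)\to0\qquad\text{for every }H'>H_z(c_1,c_2).
\]
\item[(ii)] Every interval that is honest over $\mathcal G_\sigma$, even one that uses $\sigma$, satisfies
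\[
\liminf\sup_{P\in\mathcal G_\sigma}P\big(\sqrt n\len(CI)>2\sigma H'\big)>0\qquad\text{for every }H'<H_z(c_1,c_2).
\]
\end{enumerate}
\end{theorem}

Appendices \ref{app:upper} and \ref{app:lower} contain the proof.
The shortest length that an honest interval can guarantee is thus $2\sigma H_z(c_1,c_2)/\sqrt{NM}$ to first order.
Knowing that the errors are Gaussian with a given variance does not reduce it.
The next result locates the bound between the two benchmarks.

\begin{proposition}[Shape of the Bound]\label{prop:shape}
Let $\Gamma=\Gamma_0+\Gamma_1+\Gamma_2$.
\begin{enumerate}
\item[(i)] If $c_g=0$ for $g\in I$ and $c_g=\infty$ for $g\notin I$, then $H_z(c_1,c_2)=z\sqrt{V_I}$.
\item[(ii)] If $c_g>0$ and $\Gamma_g\Gamma^{-1}e_l\ne0$ for some $g$, then $H_z(c_1,c_2)>z\sqrt{V_{\{1,2\}}}$.
\item[(iii)] If $c_g<\infty$ and $\Gamma_g\Gamma_0^{-1}e_l\ne0$ for some $g$, then $H_z(c_1,c_2)<z\sqrt{V_\emptyset}$.
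\end{enumerate}
\end{proposition}

Suppose, for instance, that $\Gamma_1$ and $\Gamma_2$ are nonsingular.
An honest interval can then match the oracle if and only if $s_1=o(\sqrt N)$ and $s_2=o(\sqrt M)$.
It can beat the saturated interval if and only if $s_1=O(\sqrt N)$ or $s_2=O(\sqrt M)$.
For centered normal limits, which are the form of the theorem of CRS, there is no intermediate regime.

\begin{corollary}[Smallest Asymptotic Variance]\label{cor:var}
Suppose that Assumption \ref{a:design} holds, and let $I=\{g:c_g=0\}$.
If an estimator $\check\beta_l$ satisfies $\sqrt n(\check\beta_l-\beta_l)\leadsto N(0,v)$ uniformly over $\mathcal G_\sigma$ for some $v>0$, then $v\ge\sigma^2V_I$.
An estimator of the form (\ref{eq:est}) attains $v=\sigma^2V_I$ uniformly over $\mathcal P_\sigma$.
\end{corollary}

Appendix \ref{app:shape} contains the proofs of Proposition \ref{prop:shape} and Corollary \ref{cor:var}.

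\section{Sufficient Conditions}\label{sec:suff}

\subsection{The Preliminary Estimator}

\begin{assumption}[Sparse Slopes]\label{a:slopes}
The support $J$ of $\beta$ has at most $s_0$ elements, where $s_0L=o(\sqrt m)$.
Moreover, $|v_J|^2+v'Gv\le Kv'G_0v$ for all $v$ with $\|v_{J^c}\|_1\le3\|v_J\|_1$.
\end{assumption}

This is a restricted eigenvalue condition in the sense of Bickel, Ritov and Tsybakov (2009).
It involves no dummy variables.

\begin{proposition}\label{prop:lasso}
Suppose that Assumption \ref{a:mom} holds.
The estimator (\ref{eq:lasso}) satisfies Assumption \ref{a:prelim} in each of the following cases:
(i) $k$ is fixed, $G_0\succeq K^{-1}I_k$ and $\mu=0$;
(ii) Assumption \ref{a:slopes} holds and $\mu=C_0\sqrt{L/n}$ for a sufficiently large constant $C_0$.
\end{proposition}

Appendix \ref{app:lasso} contains the proof.

\subsection{The Weights}

Suppose that $k$ is fixed and that $G^{-1}$, $U_{1i}$ and $U_{2j}$ are bounded.
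Under Assumption \ref{a:mom} (2), the weights
\[
w_{ij}=\ddot X_{ij}G^{-1}e_l,\qquad u_{1i}=U_{1i}G^{-1}e_l,\qquad u_{2j}=U_{2j}G^{-1}e_l
\]
satisfy Assumption \ref{a:weights} (1)--(2).
The leading term in Corollary \ref{cor:oracle} is then exactly the scaled error of the oracle least squares estimator.

For general $k$, Assumption \ref{a:weights} (1)--(2) is a set of convex constraints, and one can minimize $\sum_{i,j}|\omega_{ij}|^2$ subject to them.
Suppose that some vector $\Theta$, sparse or not, satisfies $\|G_0\Theta-e_l\|_\infty\le K'\sqrt{L/m}$ and $n^{-1}\sum_{i,j}|\ddot X_{ij}\Theta|^4\le K'$.
Then $w_{ij}=\ddot X_{ij}\Theta$, $u_{1i}=0$, $u_{2j}=0$ is feasible, and it gives a de-biased lasso for the de-meaned data.
Under homoskedasticity, the minimizing weights therefore give a variance in Corollary \ref{cor:oracle} that is no larger than the variance of that estimator.

\section{Efficiency Gains in a Gravity Example}\label{sec:example}

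Consider two periods and unrestricted pair effects.
Between the periods, a fraction $\pi$ of the exporters and the same fraction of the importers form a trade agreement.
After differencing we have $T=k=1$, and we take $A_1=A_2=1$.
A violation is a country whose effect does not follow the common trend.
The regressor is proportional to the product of the two membership indicators, so $G_0:G_1:G_2=(1-\pi):\pi:\pi$.
By Corollary \ref{cor:oracle}, the ratio of our asymptotic variance to the saturated variance under homoskedasticity is
\[
\frac{1-\pi}{1+\pi}
\]
whenever $s_1=o(\sqrt N)$ and $s_2=o(\sqrt M)$.
The regression of the agreement indicator on the country dummies is dense, so this design is outside the scope of (\ref{eq:crs}).

Now let $\pi=1/2$ and rescale the regressor so that $\Gamma_0=1$ and $U_g=\pm1$.
For $z=1.96$, the saturated and oracle half-lengths are $1.96$ and $1.13$ in units of $\sigma/\sqrt n$.
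Taking $u_g=U_g/4$ and $\tau_g=1/4$ in (\ref{eq:H}), and using (\ref{eq:rho}), gives
\[
H_z(\tfrac12,\tfrac12)\le1.96\sqrt{\tfrac14+\tfrac18\sinh1}+\tfrac14<1.49 .
\]
An interval that allows $\sqrt N/2$ exporters and $\sqrt M/2$ importers to deviate arbitrarily is thus asymptotically at least 23 percent shorter than the saturated interval.

\section{Discussions}\label{sec:disc}

The value of sparsity in the fixed effects is governed by $s_1/\sqrt N$ and $s_2/\sqrt M$.
The variation between origins can be used in full when the first ratio vanishes, in part when it has a finite positive limit, and not at all when it diverges.
The same holds for destinations, and (\ref{eq:H}) gives the exact value of both sources together.

Several questions remain open.
The interval (\ref{eq:ci}) takes the bounds $s_1$ and $s_2$ as inputs, and we make no claim of adaptation to them.
The lower bound concerns equal-tailed intervals and a fixed number of regressors, and we have not derived the bound under heteroskedasticity.
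All our results are asymptotic, and the finite-sample choice of scores deserves a separate study.

\appendix
\section*{Mathematical Appendix}

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that does not depend on $(N,M)$ or on the row and column indices.
The $L^r$ norm of a random variable is $\|\cdot\|_{L^r}$.

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Steps 1 and 2 treat the rows, and the columns are symmetric.
We may assume that not all $u_{1i}$ vanish, since otherwise there is no row term.
We drop the subscript $1$ from row-specific quantities.
Note that $s_1=O(\sqrt N)$, because $\|\psi_i\|_*\ge1$.

Let $\zeta_{ij}=d_i'A_1\eps_{ij}$, and define
\begin{equation}\label{eq:defs}
\xi_i=\frac1{\sqrt M}\sum_j\zeta_{ij},\quad
\eta_i=\frac1{\sqrt M}\sum_j(\zeta_{ij}^2-E\zeta_{ij}^2),\quad
\kappa_i=\frac1M\sum_jE\zeta_{ij}^3,\quad
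\varrho_i=\widehat\sigma_i^2-\sigma_i^2-\frac{\eta_i}{\sqrt M}.
\end{equation}
Rosenthal's inequality gives $E\xi_i^8+E\eta_i^4\lesssim1$.
Put $r_i=A_1\alpha_i1\{i\notin S_1\}$ and $a_i=\sqrt Md_i'A_1\alpha_i1\{i\in S_1\}$.
By (\ref{eq:row}),
\[
\widehat\xi_i=\xi_i+a_i+\Delta_i,\qquad\Delta_i=\sqrt M\,d_i'\{r_i-U_i\delta-(\widehat\lambda_1-\lambda_1)\}.
\]
Assumptions \ref{a:sparse} and \ref{a:prelim} and Lemma \ref{lem:nuis} give
\begin{equation}\label{eq:small}
\sum_i\Delta_i^2=o_p(\sqrt N),\qquad\sum_i\varrho_i^2=o_p(1),\qquad\max_i|\widehat\sigma_i^2-\sigma_i^2|=o_p(1).
\end{equation}
We work on the event, of probability tending to one, on which all $|\varrho_i|\le1$ and all $\sigma_i^2$ and $\widehat\sigma_i^2$ lie in a fixed compact subinterval of $(0,\infty)$.
For $v$ in this interval, let $F_i(x,v)=\sqrt v\,\psi_i(x/\sqrt v)$.
With $t=x/\sqrt v$,
\[
\partial_xF_i=\psi_i'(t),\qquad\partial_vF_i=\frac{\psi_i(t)-t\psi_i'(t)}{2\sqrt v},\qquad\partial_x\partial_vF_i=-\frac{t\psi_i''(t)}{2v}.
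\]
Hence $|\partial_x^2F_i|\lesssim1$, $|\partial_vF_i|\lesssim|x|\wedge\|\psi_i\|_*$, $|\partial_x\partial_vF_i|\lesssim|x|$ and $|\partial_v^2F_i|\lesssim1+x^2$.
Write $F_i(x)=F_i(x,\sigma_i^2)$.
\medskip

\noindent{\bf Step 1: rows outside $S_1$.}
Here $a_i=0$.
Expanding first in $x$ and then in $v$ gives
\begin{align}
F_i(\widehat\xi_i,\widehat\sigma_i^2)={}&F_i(\xi_i)+\frac{\eta_i}{\sqrt M}\partial_vF_i(\xi_i,\sigma_i^2)+\psi_i'(\xi_i/\sigma_i)\Delta_i\notag\\
&+O\Big(\Delta_i^2+(1+\xi_i^2)\big(\eta_i^2/M+|\varrho_i|\big)\Big).\label{eq:taylor}
\end{align}
We multiply by $N^{-1/2}|u_i|$ and sum over $i\notin S_1$.
By (\ref{eq:small}) and the Cauchy--Schwarz inequality, the remainders contribute $o_p(1)+O_p(\sqrt N/M)=o_p(1)$.

Since $\psi_i$ is odd and $E[Z\psi_i''(Z)]=E\psi_i'''(Z)$, Lemma \ref{lem:edge} (b) and (c) give
\[
EF_i(\xi_i)=\frac{\kappa_iE\psi_i'''(Z)}{6\sqrt M\sigma_i^2}+O\Big(\frac1M\Big),\qquad
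E\Big[\frac{\eta_i}{\sqrt M}\partial_vF_i(\xi_i,\sigma_i^2)\Big]=-\frac{\kappa_iE\psi_i'''(Z)}{2\sqrt M\sigma_i^2}+O\Big(\frac1M\Big).
\]
Because $1/6-1/2=-1/3$, Lemma \ref{lem:nuis} (c) shows that the correction in (\ref{eq:chi}) cancels the weighted sum of these means up to $o_p(1)$.
The weighted sum of the second terms in (\ref{eq:taylor}) has variance $O(1/M)$, so it may be replaced by its mean.

Next we replace $\psi_i'(\xi_i/\sigma_i)$ by $1$.
Its mean is $1+O(M^{-1/2})$ by Lemma \ref{lem:edge} (a).
This discrepancy contributes $O(M^{-1/2})(\sum_i\Delta_i^2)^{1/2}=o_p(N^{1/4}M^{-1/2})=o_p(1)$.
The centered variables $\pi_i=\psi_i'(\xi_i/\sigma_i)-E\psi_i'(\xi_i/\sigma_i)$ are independent and bounded, and they contribute
\[
\sqrt{\frac MN}\sum_{i\notin S_1}\pi_iu_i'r_i
-\Big(\frac1{\sqrt N}\sum_{i\notin S_1}\pi_iU_i'u_i\Big)'\sqrt M\delta
-\Big(\frac1{\sqrt N}\sum_{i\notin S_1}\pi_iu_i\Big)'\sqrt M(\widehat\lambda_1-\lambda_1).
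\]
The first term has variance $O(N^{-1}M\sum_i|r_i|^2)=o(1)$.
We have $N^{-1}\sum_i|U_ie_{l'}|^2\lesssim1$ for every $l'$.
Hoeffding's inequality and a union bound therefore show that the second term is $O_p(\sqrt L)\sqrt M\|\delta\|_1=o_p(1)$.
The third term is $o_p(1)$ by Lemma \ref{lem:nuis} (d).
Thus
\begin{equation}\label{eq:regular}
\frac1{\sqrt N}\sum_{i\notin S_1}|u_i|\widehat\chi_i=\frac1{\sqrt N}\sum_{i\notin S_1}|u_i|\{F_i(\xi_i)-EF_i(\xi_i)+\Delta_i\}+o_p(1).
\end{equation}

\noindent{\bf Step 2: rows in $S_1$.}
By (\ref{eq:small}), $N^{-1/2}\sum_{i\in S_1}|\Delta_i|\le(s_1\sum_i\Delta_i^2/N)^{1/2}=o_p(1)$.
Whatever the value of $a_i$,
\[
|F_i(\widehat\xi_i,\widehat\sigma_i^2)-F_i(\xi_i+a_i)|\lesssim|\Delta_i|+\|\psi_i\|_*|\widehat\sigma_i^2-\sigma_i^2|.
\]
By Assumption \ref{a:sparse} (3), these differences contribute $o_p(1)$.
The corrections in (\ref{eq:chi}) contribute $O(s_1/\sqrt n)+o_p(1)=o_p(1)$.
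Since $F_i$ is Lipschitz, the independent variables $F_i(\xi_i+a_i)$ have bounded variances, and $s_1/N\to0$.
By Lemma \ref{lem:edge} (a), their means are $\sigma_iE\psi_i(Z+a_i/\sigma_i)+O(M^{-1/2})$, uniformly in $a_i$.
Hence
\[
\frac1{\sqrt N}\sum_{i\in S_1}|u_i|\widehat\chi_i=B_1+o_p(1),\qquad
B_1=\frac1{\sqrt N}\sum_{i\in S_1}|u_i|\sigma_iE\psi_i(Z+a_i/\sigma_i).
\]
The same bounds allow us to extend the sum on the right of (\ref{eq:regular}) to all rows.
Let $B=B_1+B_2$, where $B_2$ is the column analogue. Then $|B|\le\overline B$.
\medskip

\noindent{\bf Step 3: the representation.}
Since $\sum_iu_i=0$, Assumption \ref{a:sparse} (2) gives
\[
\frac1{\sqrt N}\sum_i|u_i|\Delta_i=-\sqrt n\Big(\frac1N\sum_iU_i'u_i\Big)'\delta+o(1).
\]
The zero-sum conditions also give $\sum_{i,j}w_{ij}'\widehat\eps_{ij}=\sum_{i,j}w_{ij}'(\eps_{ij}-\ddot X_{ij}\delta)$ and
\[
\frac1n\sum_{i,j}X_{ij}'\omega_{ij}=\frac1n\sum_{i,j}\ddot X_{ij}'w_{ij}+\frac1N\sum_iU_{1i}'u_{1i}+\frac1M\sum_jU_{2j}'u_{2j}.
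\]
The terms of $\sqrt n(\widetilde\beta_l-\beta_l)$ that involve $\delta$ therefore add up to $\sqrt n(e_l-n^{-1}\sum_{i,j}X_{ij}'\omega_{ij})'\delta$.
This is $o_p(1)$ by Assumptions \ref{a:weights} (2) and \ref{a:prelim}.
Let $h_i(x)=F_i(x)-x$ and $R_i^*=N^{-1/2}|u_i|\{h_i(\xi_i)-Eh_i(\xi_i)\}$, and let $C_j^*$ be the column analogue.
We have shown that
\begin{equation}\label{eq:rep}
\sqrt n(\widetilde\beta_l-\beta_l)=B+W+o_p(1),\qquad
W=\frac1{\sqrt n}\sum_{i,j}\omega_{ij}'\eps_{ij}+\sum_iR_i^*+\sum_jC_j^* .
\end{equation}

\noindent{\bf Step 4: the limit of $W$.}
We have $Eh_i(\sigma_iZ)=0$ and $Eh_i(\sigma_iZ)^2=\sigma_i^2\{E\psi_i(Z)^2-1\}$.
Lemma \ref{lem:edge} (a), applied to $h_i$ and $h_i^2$, yields
\begin{equation}\label{eq:varR}
\Var\Big(\sum_iR_i^*\Big)=\frac1N\sum_i|u_i|^2\sigma_i^2\{E\psi_i(Z)^2-1\}+O(M^{-1/2}).
\end{equation}
Since $Eh_i'(\sigma_iZ)=0$, the same lemma gives $Eh_i'(\xi_i-\zeta_{ij}/\sqrt M)=O(M^{-1/2})$.
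A second-order expansion in $\zeta_{ij}$ then gives $\|E[R_i^*\mid\eps_{ij}]\|_{L^2}\lesssim N^{-1/2}M^{-1}$.
The Lipschitz property gives $\|E[C_j^*\mid\eps_{ij}]\|_{L^2}\lesssim n^{-1/2}$.
Row $i$ and column $j$ are independent given $\eps_{ij}$, so
\[
|E[R_i^*C_j^*]|+n^{-1/2}|E[R_i^*\omega_{ij}'\eps_{ij}]|\lesssim N^{-1/2}M^{-1}n^{-1/2}(1+|\omega_{ij}|).
\]
The sum of these bounds over $(i,j)$ is $O(M^{-1/2})$.
Together with the symmetric bounds, this shows that the three parts of $W$ are asymptotically uncorrelated.
Hence $\Var(W)=V+o(1)$.

Clearly $V\lesssim1$.
Assumptions \ref{a:mom} (2) and \ref{a:weights} (2) give $n^{-1}\sum_{i,j}\omega_{ij}'X_{ij}e_l\to1$.
By the Cauchy--Schwarz inequality, $V\ge K^{-1}n^{-1}\sum_{i,j}|\omega_{ij}|^2\gtrsim1$ for large $N,M$.
Apply Lemma \ref{lem:clt} with $R_i=R_i^*+n^{-1/2}\sum_j\omega_{ij}'\eps_{ij}$, $C_j=C_j^*$ and $t_{ij}$ a large multiple of $1+|\omega_{ij}|$.
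It gives $V^{-1/2}W\leadsto N(0,1)$.
\medskip

\noindent{\bf Step 5: the interval.}
The average $n^{-1}\sum_{i,j}(\omega_{ij}'\eps_{ij})^2$ has variance $O(1/n)$.
By the Cauchy--Schwarz inequality and Lemma \ref{lem:nuis} (a), $n^{-1}\sum_{i,j}\{\omega_{ij}'(\widehat\eps_{ij}-\eps_{ij})\}^2=o_p(1)$.
With (\ref{eq:small}), this proves $\widehat V-V=o_p(1)$.
Since $b(\psi)\le\|\psi\|_*$, Assumption \ref{a:sparse} (3) and (\ref{eq:small}) give $\widehat B-\overline B=o_p(1)$.
The interval lies above $\beta_l$ only if $W>z\sqrt V+o_p(1)$, and below it only if $W<-z\sqrt V+o_p(1)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:oracle}}\label{app:oracle}

\begin{proof}
For $\tau\ge1$, the first six derivatives of $\psi^{(\tau)}$ are bounded uniformly in $\tau$, and $\|\psi^{(\tau)}\|_*\lesssim\tau$.
Gaussian integration gives $E[Z\psi^{(\tau)}(Z)]=1$ and $E\psi^{(\tau)}(Z)^2=(1+\tau^{-2})^3(1+2\tau^{-2})^{-3/2}$, which tends to one as $\tau\to\infty$.
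Thus $\overline B\to0$.
By (\ref{eq:varR}), the last two sums in (\ref{eq:rep}) are $o_p(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bound} (i)}\label{app:upper}

Call a finite partition of the space of $T_g\times k$ matrices \emph{regular} if, under the law of $U_g$, every cell has positive probability and a null boundary.
There is a sequence of regular partitions along which the cell averages of every square integrable function of $U_g$ converge to that function in $L^2$.
To obtain one, take finer and larger grids of null hyperplanes and merge the null cells into other cells.

\begin{proof}
Fix $\epsilon>0$ and choose $(u,\tau)$ with objective value in (\ref{eq:H}) below $H_z(c_1,c_2)+\epsilon$.
If $c_g=\infty$, then necessarily $\tau_g=0$ and $u_g=0$.
For $\tau_g>0$, the map $x\mapsto x^2\rho(\tau_g/x)$ is continuous on $[0,\infty)$ by Lemma \ref{lem:rho}.
By bounded convergence, we may therefore replace each $u_g$ by its cell averages on a fine regular partition and keep the strict inequality.
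Define
\begin{equation}\label{eq:stepweights}
\begin{gathered}
u_{1i}=u_1(U_{1i})-\frac1N\sum_{i'}u_1(U_{1i'}),\qquad u_{2j}=u_2(U_{2j})-\frac1M\sum_{j'}u_2(U_{2j'}),\\
q_n=e_l-\frac1N\sum_iU_{1i}'u_{1i}-\frac1M\sum_jU_{2j}'u_{2j},\qquad w_{ij}=\ddot X_{ij}G_0^{-1}q_n .
\end{gathered}
\end{equation}
By Assumption \ref{a:design}, the subtracted averages tend to zero and $q_n\to q(u)$.
Assumption \ref{a:weights} (1)--(2) holds, with zero on the left of (2).
The three components of $\omega_{ij}$ are orthogonal, so
\begin{equation}\label{eq:norm}
\frac1n\sum_{i,j}|\omega_{ij}|^2=q_n'G_0^{-1}q_n+\frac1N\sum_i|u_{1i}|^2+\frac1M\sum_j|u_{2j}|^2 .
\end{equation}
On a cell where $u_g\ne0$, use a score $\psi\in\Psi$ with $|u_g|b(\psi)\le\tau_g$ and with $E\psi(Z)^2$ close to $\rho(\tau_g/|u_g|)$.
On the other cells, use any fixed member of $\Psi$.

Only finitely many scores occur.
By Proposition \ref{prop:lasso} (i), Assumptions \ref{a:mom}--\ref{a:prelim} hold along every sequence in $\mathcal P$.
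Theorem \ref{thm:main} shows that the interval is honest over $\mathcal P$.
On $\mathcal P_\sigma$, we have $\limsup\overline B/\sigma\le c_1\tau_1+c_2\tau_2$.
By (\ref{eq:norm}), $V/\sigma^2$ converges to a limit that can be made arbitrarily close to $\mathcal V(u,\tau)$.
Hence
\[
P\big(\sqrt n\len(CI)>2\sigma\{H_z(c_1,c_2)+\epsilon\}\big)\to0
\]
uniformly over $\mathcal P_\sigma$ and over the values of $\sigma$ permitted by $K$.
A diagonal argument, in which $\epsilon\to0$ sufficiently slowly, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bound} (ii)}\label{app:lower}

\begin{proof}
By rescaling, let $\sigma=1$, and let $0<H'<H:=H_z(c_1,c_2)$.
By Lemma \ref{lem:rho} (c), an infinite $c_g$ can be replaced by a large finite one while keeping $H'<H$.
This only shrinks the class, so we assume that $c_1,c_2<\infty$.
\medskip

\noindent{\bf Step 1: a hardest direction.}
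Fix $t\in(H'/H,1)$.
Take regular partitions, with cells indexed by $r$, and let $r(U_g)$ be the cell containing $U_g$.
Let $p_r$ be the probability of cell $r$ and $\bar U_r$ the conditional mean of $U_g$ on it.
Choose the partitions so fine that, in operator norm,
\[
\|\Gamma_0^{-1}\|\sum_gE\|U_g-\bar U_{r(U_g)}\|^2<t^{-2}-1 .
\]
Take $(\theta_0,\theta_1,\theta_2,\nu_r,\phi_r)$ from Lemma \ref{lem:dual} and multiply them all by $t$.
After this rescaling, $e_l'\theta_0>H'$ and $\sum_{r\in\mathcal R_g}p_r|\nu_r|\le tc_g$.
The left side of Lemma \ref{lem:dual} (d) is at most $t^2z^2$, and so $|\theta_0|^2\le t^2z^2\|\Gamma_0^{-1}\|$.
With $Z$ independent of $U_g$, define $D\ge0$ by
\[
D^2=\theta_0'\Gamma_0\theta_0+\sum_gE\big\{(U_g\theta_0+\theta_g)'Z-\phi_{r(U_g)}(Z)\big\}^2 .
\]
This equals the left side of Lemma \ref{lem:dual} (d) plus $\sum_gE|(U_g-\bar U_{r(U_g)})\theta_0|^2$.
Therefore $D<z$.
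\medskip

\noindent{\bf Step 2: two priors.}
For each sign, set $\beta=\pm\theta_0/\sqrt n$.
For row $i$, let $r$ be the cell of $U_{1i}$ and let $v_i=U_{1i}\theta_0+\theta_1$.
Independently across rows, let $\vartheta_i=\pm v_i/\sqrt N$ with probability $1-|\nu_r|/\sqrt N$.
Otherwise let $\vartheta_i=\mp a$, where $a$ is drawn from $\nu_r/|\nu_r|$.
Define $\alpha_i$ by
\[
\sqrt MA_1\alpha_i=\vartheta_i\mp v_i/\sqrt N,\qquad(I_T-A_1'A_1)(\alpha_i+\bar X_{i\cdot}\beta)=0 .
\]
Draw the column effects independently in the same way, and put $\lambda=-\bar X\beta-\bar\alpha-\bar\gamma$.

The number of rows with $A_1\alpha_i\ne0$ is at most a sum of independent Bernoulli variables with mean at most $(tc_1+o(1))\sqrt N$.
It is zero if $c_1=0$.
By Chebyshev's inequality, both priors give probability $1-o(1)$ to $\mathcal G_1$.
Let $P^\pm$ be the resulting laws of the data.
\medskip

\noindent{\bf Step 3: reduction to independent observations.}
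For an i.i.d.\ Gaussian array, the de-meaned array, the centered row averages, the centered column averages and the overall average are independent.
Under our priors, $\bar y$ and $(I_T-A_1'A_1)(\bar y_{i\cdot}-\bar y)$ are pure noise.
The vectors $\sqrt MA_1(\bar y_{i\cdot}-\bar y)$ are distributed as $Y_i-\bar Y$, where $Y_i=\vartheta_i+Z_i$ with independent standard normal $Z_i$.
The data can therefore be simulated, by a rule that does not depend on the sign, from three independent blocks: $(\ddot y_{ij})$, $(Y_i)$, and the column analogue of $(Y_i)$.

Let $Q_r=\nu_r*\varphi$. The density of $Y_i$ is
\[
\big(1-|\nu_r|/\sqrt N\big)\varphi\big(y\mp v_i/\sqrt N\big)+N^{-1/2}Q_r(\mp y).
\]
Lemma \ref{lem:dual} (c) gives
\[
Q_r(\mp y)=Q_r(y)\wedge Q_r(-y)+\{|\phi_r(y)|\mp\phi_r(y)\}\varphi(y).
\]
The component $N^{-1/2}\{Q_r(y)\wedge Q_r(-y)\}$ is common to both signs.
Remove it and renormalize.
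The original $Y_i$ can be simulated from the new one by a random replacement that does not depend on the sign.
The ratio of the new density to $\varphi$ is
\begin{align*}
&\frac{(1-|\nu_r|/\sqrt N)\exp\{\pm v_i'y/\sqrt N-|v_i|^2/(2N)\}+N^{-1/2}\{|\phi_r(y)|\mp\phi_r(y)\}}{1-|\nu_r|/\sqrt N+N^{-1/2}E|\phi_r(Z)|}\\
&\qquad=1\pm\frac{v_i'y-\phi_r(y)}{\sqrt N}+\frac{|\phi_r(y)|-E|\phi_r(Z)|}{\sqrt N}+\mathrm{rem}_i^\pm(y).
\end{align*}
We have $\sum_i|v_i|^4\lesssim N$.
The remainders have mean zero under $\varphi$ and $L^2$ norms $O((1+|v_i|^2)/N)$, so the sum of their variances is $O(1/N)$.
\medskip

\noindent{\bf Step 4: the testing bound.}
Let $P_0$ be the law of the three blocks under $\beta=0$ with standard normal row and column observations.
Let $\Lambda^\pm$ be the likelihood ratios of the reduced experiments with respect to $P_0$.
The first block contributes $\pm n^{-1/2}\sum_{i,j}(\ddot X_{ij}\theta_0)'\ddot y_{ij}-\theta_0'G_0\theta_0/2$ to $\log\Lambda^\pm$.
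The leading terms in Step 3 satisfy Lindeberg's condition, because $\sum_i|v_i|^4\lesssim N$ and there are finitely many $\phi_r$, all square integrable.
Hence, writing the ratios in Step 3 as $1+x_i$, we have $\sum_i\log(1+x_i)=\sum_ix_i-\frac12\sum_iE_0x_i^2+o_p(1)$.
The first leading term is odd in $y$ and the second is even, so they are uncorrelated.
The central limit theorem and Assumption \ref{a:design} give, jointly for the two signs,
\[
\log\Lambda^\pm\leadsto\pm DZ_1-D^2/2+D_*Z_2-D_*^2/2
\]
under $P_0$, where $D_*<\infty$ and $Z_1,Z_2$ are independent standard normal variables.
For any sequence of events $\mathcal E$, Step 3 and the portmanteau theorem now give
\begin{equation}\label{eq:test}
\liminf\{P^+(\mathcal E^c)+P^-(\mathcal E)\}\ge\liminf E_0[\Lambda^+\wedge\Lambda^-]\ge Ee^{-D|Z_1|-D^2/2}=2\Phi(-D).
\end{equation}

Let $\mathcal E$ be the event that the midpoint of $CI$ is positive.
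Let $\varpi=\sup_{\mathcal G_1}P(\sqrt n\len(CI)>2H')$.
Suppose that $\sqrt n\len(CI)\le2H'$, and recall that $e_l'\theta_0>H'$.
Under the plus sign, $\mathcal E^c$ then implies $\overline\beta<\beta_l$.
Under the minus sign, $\mathcal E$ implies $\underline\beta>\beta_l$.
By honesty, each of $P^+(\mathcal E^c)$ and $P^-(\mathcal E)$ is at most $\Phi(-z)+\varpi+o(1)$.
With (\ref{eq:test}), this gives $\liminf\varpi\ge\Phi(-D)-\Phi(-z)>0$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:shape} and Corollary \ref{cor:var}}\label{app:shape}

\begin{proof}[Proof of Proposition \ref{prop:shape}]
Let $\mathcal V_\infty(u)=q(u)'\Gamma_0^{-1}q(u)+\sum_gE|u_g|^2$.
By (\ref{eq:rho}), $\mathcal V(u,\tau)\ge\mathcal V_\infty(u)$, with convergence when $\tau_g\to\infty$ for every $g$ with $u_g\ne0$.
The quadratic function $\mathcal V_\infty$ is strongly convex on $L^2$.
Subject to $u_g=0$ for $g\notin I$, its first-order conditions show that its minimum is $V_I$, attained at
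\begin{equation}\label{eq:ls}
u_g=U_g\Big(\Gamma_0+\sum_{g'\in I}\Gamma_{g'}\Big)^{-1}e_l,\qquad g\in I .
\end{equation}
These functions are $L^2$ limits of bounded functions with mean zero. This proves (i).

For (ii), suppose that $H_z(c_1,c_2)=z\sqrt{V_{\{1,2\}}}$.
Along a minimizing sequence, $c_g\tau_g\to0$ and $\mathcal V_\infty(u)\to V_{\{1,2\}}$.
The first fact and Lemma \ref{lem:rho} (b) give $u_g\to0$ in $L^2$.
The second gives $u_g\to U_g\Gamma^{-1}e_l$, which is not zero. This is a contradiction.

For (iii), the variable $U_g\Gamma_0^{-1}e_l$ has mean zero and is not identically zero.
So there is a bounded $u^0$ with mean zero and $\upsilon:=E[(u^0)'U_g\Gamma_0^{-1}e_l]>0$.
Take $u_g=tu^0$ and $\tau_g=t\tau^0$ with $\tau^0>0$, and set the other pair to zero.
As $t\downarrow0$, the objective is
\[
z\sqrt{V_\emptyset-2t\upsilon+O(t^2)}+tc_g\tau^0 .
\]
If $c_g\tau^0<z\upsilon/\sqrt{V_\emptyset}$, this is less than $z\sqrt{V_\emptyset}$ for small $t$.
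\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
For every $z>0$, the interval $\check\beta_l\pm z\sqrt{v/n}$ is honest over $\mathcal G_\sigma$.
Theorem \ref{thm:bound} (ii) gives
\[
\sqrt v\ge\sigma H_z(c_1,c_2)/z=\sigma H_1(c_1/z,c_2/z).
\]
As $z\downarrow0$, the right side tends to $\sigma\sqrt{V_I}$ by Lemma \ref{lem:rho} (c) and Proposition \ref{prop:shape} (i).

For attainment, let $u_g$ be the cell averages of (\ref{eq:ls}) on a regular partition for $g\in I$, and zero otherwise.
Use the weights (\ref{eq:stepweights}) and the scores of Corollary \ref{cor:oracle}.
By that corollary and (\ref{eq:norm}), the limit law is $N(0,\sigma^2\mathcal V_\infty(u))$, uniformly over $\mathcal P_\sigma$.
As the partitions are refined, $\mathcal V_\infty(u)\to V_I$.
Refining them sufficiently slowly gives the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lasso}}\label{app:lasso}

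\begin{proof}
In case (i), $G$ is bounded and $|\delta|=O_p(n^{-1/2})$. This suffices because $L=o(m)$.

In case (ii), we use Theorem 2.1 of Bercu and Touati (2008).
For independent, centered, square integrable variables $x_\iota$ and $a,v>0$, it states that
\[
P\Big(\Big|\sum_\iota x_\iota\Big|\ge a,\ \sum_\iota(x_\iota^2+Ex_\iota^2)\le v\Big)\le2e^{-a^2/(2v)} .
\]
Apply it to the variables $(\ddot X_{ij}e_{l'})'\eps_{ij}$.
With probability tending to one, $n^{-1}\sum_{i,j}|\eps_{ij}|^4\le\sqrt K+1$.
On this event, the Cauchy--Schwarz inequality permits $v=Cn$ for all $l'$ at once.
For large $C_0$, a union bound gives $\|n^{-1}\sum_{i,j}\ddot X_{ij}'\eps_{ij}\|_\infty\le\mu/2$ with probability tending to one.
Comparing the criterion (\ref{eq:lasso}) at $\widehat\beta$ and $\beta$ then gives
\[
\delta'G_0\delta\le3\mu\|\delta_J\|_1-\mu\|\delta_{J^c}\|_1 .
\]
By Assumption \ref{a:slopes}, $\delta'G_0\delta\le9Ks_0\mu^2$.
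Hence $n\delta'G\delta\lesssim s_0L$ and $\|\delta\|_1\lesssim s_0\sqrt{L/n}$.
Both requirements follow from $s_0L=o(\sqrt m)$.
\end{proof}

\section{Auxiliary Lemmas}

\subsection{Expansions for Smooth Functions}

Write $f\in\mathcal C_r$ if $f$ has continuous derivatives of orders $1,\dots,r$, all bounded in absolute value by $C(1+|x|)$.

\begin{lemma}\label{lem:edge}
Let $\zeta_1,\dots,\zeta_M$ be independent with $E\zeta_j=0$ and $E\zeta_j^8\le K$.
Define $\xi,\eta,\kappa$ as in (\ref{eq:defs}), and let $\sigma^2=\Var(\xi)$.
With constants depending only on $C$ and $K$:
\begin{enumerate}
\item[(a)] $Ef(\xi)=Ef(\sigma Z)+O(M^{-1/2})$ for $f\in\mathcal C_3$, also if one summand is omitted from $\xi$;
\item[(b)] $Ef(\xi)=Ef(\sigma Z)+\kappa Ef'''(\sigma Z)/(6\sqrt M)+O(M^{-1})$ for $f\in\mathcal C_6$;
\item[(c)] $E[\eta f(\xi)]=\kappa Ef'(\sigma Z)+O(M^{-1/2})$ for $f\in\mathcal C_4$.
\end{enumerate}
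\end{lemma}

\begin{proof}
We use Lindeberg's method.
Replace the $\zeta_j$ one at a time by independent normal variables with the same means and variances.
By Taylor's theorem, each replacement changes the expectation by $O(M^{-3/2})$.
Omitting a summand changes it by $O(M^{-1/2})$.
This proves (a), and it proves (a) for each intermediate sum as well.

Let $\xi_{(j)}$ be the $j$-th intermediate sum without its $j$-th summand.
For $f\in\mathcal C_6$, a fourth-order expansion gives
\[
Ef(\xi)-Ef(\sigma Z)=\sum_j\frac{E\zeta_j^3}{6M^{3/2}}Ef'''(\xi_{(j)})+O(M^{-1}).
\]
Applying (a) to $f'''$ proves (b).
Finally,
\[
E[(\zeta_j^2-E\zeta_j^2)f(\xi)]=M^{-1/2}E\zeta_j^3\,Ef'(\xi-\zeta_j/\sqrt M)+O(M^{-1}).
\]
Sum over $j$, divide by $\sqrt M$, and apply (a) to $f'$ to obtain (c).
\end{proof}

\subsection{Rates of Nuisance Parameters}

\begin{lemma}\label{lem:nuis}
Under Assumptions \ref{a:mom} and \ref{a:prelim},
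\begin{enumerate}
\item[(a)] $n^{-1}\sum_{i,j}|\widehat\eps_{ij}-\eps_{ij}|^r=O_p(1/m)$ for $r=2,3,4$.
\end{enumerate}
If conditions (1)--(3) of Assumption \ref{a:sparse} also hold for the rows, then, in the notation of Appendix \ref{app:main},
\begin{enumerate}
\item[(b)] $\sum_i\varrho_i^2=o_p(1)$ and $\max_i|\widehat\sigma_i^2-\sigma_i^2|=o_p(1)$;
\item[(c)] $n^{-1/2}\sum_i|\widehat\kappa_i/\widehat\sigma_i^2-\kappa_i/\sigma_i^2|=o_p(1)$;
\item[(d)] $\sqrt M|\widehat\lambda_1-\lambda_1|=o_p(N^{-1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\widehat\eps_{ij}-\eps_{ij}=\bar\eps-\bar\eps_{i\cdot}-\bar\eps_{\cdot j}-\ddot X_{ij}\delta$.
The three averages have $r$-th moments $O(m^{-r/2})$.
Also, $n^{-1}\sum_{i,j}|\ddot X_{ij}\delta|^r\le n^{-1}(n\delta'G_0\delta)^{r/2}=o_p(m/n)$, and $m/n\le1/m$.

(b) Note that $N/m^2\to0$.
Let $\tilde\sigma_i^2=\sigma_i^2+\eta_i/\sqrt M$ and $\check\sigma_i^2=M^{-1}\sum_j(d_i'A_1\ddot\eps_{ij})^2$. Then
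\[
\check\sigma_i^2-\tilde\sigma_i^2=-\frac2M\sum_j\zeta_{ij}\,d_i'A_1\bar\eps_{\cdot j}+\frac1M\sum_j(d_i'A_1\bar\eps_{\cdot j})^2-\{d_i'A_1(\bar\eps_{i\cdot}-\bar\eps)\}^2 .
\]
The summands of the first sum are independent, with means and variances $O(1/N)$.
Each of the three terms thus has $L^2$ norm $O(1/m)$, so $\sum_i(\check\sigma_i^2-\tilde\sigma_i^2)^2=O_p(N/m^2)=o_p(1)$.
The triangle inequality gives $\sum_i(\widehat\sigma_i-\check\sigma_i)^2\le n\delta'G_0\delta/M=o_p(1)$.
Since $\sum_iE\eta_i^4/M^2\lesssim N/M^2\to0$, we also have $\max_i|\tilde\sigma_i^2-\sigma_i^2|=o_p(1)$.
These three facts give $\max_i(\widehat\sigma_i+\check\sigma_i)=O_p(1)$, and then both claims, because $\varrho_i=\widehat\sigma_i^2-\tilde\sigma_i^2$.

(c) By (a) and the Cauchy--Schwarz inequality,
\[
\frac1N\sum_i|\widehat\kappa_i-\kappa_i|\lesssim\frac1N\sum_i\Big|\frac1M\sum_j\zeta_{ij}^3-\kappa_i\Big|
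+\frac1n\sum_{i,j}\big(|\eps_{ij}|^2|\widehat\eps_{ij}-\eps_{ij}|+|\widehat\eps_{ij}-\eps_{ij}|^3\big)=O_p(m^{-1/2}).
\]
By (b), $N^{-1}\sum_i|\widehat\sigma_i^2-\sigma_i^2|=O_p(m^{-1/2})$, and the $\widehat\sigma_i$ are bounded away from zero with probability tending to one.
The quantity in (c) is therefore $O_p(\sqrt{N/(Mm)})=o_p(1)$.

(d) Fix a coordinate.
Let $f(t)$ be that coordinate of $N^{-1}\sum_i\tanh\{\sqrt M(A_1\bar y_{i\cdot}-U_i\widehat\beta-\lambda_1)-t\}$.
It is strictly decreasing, and its root is the corresponding coordinate of $\sqrt M(\widehat\lambda_1-\lambda_1)$.
Let $\varsigma_i^2\lesssim1$ be the variance of that coordinate of $\sqrt MA_1\bar\eps_{i\cdot}$.
We have $N^{-1}\sum_i\sqrt M|r_i-U_i\delta|=o_p(N^{-1/4})$, and $\tanh$ is bounded and Lipschitz.
For nonrandom $t$, Chebyshev's inequality and Lemma \ref{lem:edge} (a) therefore give
\[
f(t)=\frac1N\sum_iE\tanh(\varsigma_iZ-t)+O_p\Big(\frac1{\sqrt N}+\frac1{\sqrt M}+\frac{s_1}N\Big)+o_p(N^{-1/4}).
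\]
Both error terms are $o_p(N^{-1/4})$.
The leading term vanishes at zero, and its derivative on $[-1,1]$ is at most a negative constant.
For every $\epsilon>0$, we thus have $f(\epsilon N^{-1/4})<0<f(-\epsilon N^{-1/4})$ with probability tending to one.
\end{proof}

\subsection{A Central Limit Theorem for Row and Column Statistics}

The proof of the next lemma uses the characteristic function form of Stein's method, due to Tikhomirov (1980).
Let $E_{ij}$ denote integration over $\eps_{ij}$ alone.

\begin{lemma}\label{lem:clt}
Let the $\eps_{ij}$ be independent.
Let $R_i$ be a centered function of row $i$ of this array, and $C_j$ a centered function of column $j$.
Suppose that
\[
\|R_i-E_{ij}R_i\|_{L^3}\vee\|C_j-E_{ij}C_j\|_{L^3}\le t_{ij}/\sqrt n,\qquad\sum_{i,j}t_{ij}^4\lesssim n .
\]
Then $W=\sum_iR_i+\sum_jC_j$ has bounded variance, and $Ee^{\mathrm i\theta W}-e^{-\theta^2\Var(W)/2}\to0$ for every $\theta\in\R$.
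\end{lemma}

\begin{proof}
Let $t_i^2=M^{-1}\sum_jt_{ij}^2$, so that $\sum_it_i^4\lesssim N$.
The martingale differences of $R_i$ along row $i$ are conditional expectations of the variables $R_i-E_{ij}R_i$.
The inequalities of Burkholder and Minkowski give $\|R_i\|_{L^3}\lesssim t_i/\sqrt N$.
With the symmetric bound for columns, $\Var(W)\lesssim1$.

Let $\mathcal F_i$ be generated by the rows other than $i$.
Put $W_i=E[W\mid\mathcal F_i]$ and
\[
D_i=W-W_i=R_i+\sum_j(C_j-E_{ij}C_j).
\]
The terms of the last sum are centered and independent, so $\|D_i\|_{L^3}\lesssim t_i/\sqrt N$.
Let $f(x)=e^{\mathrm i\theta x}$, with $\theta$ in a compact set.
Since $E[R_if(W_i)]=0$,
\[
E[R_if(W)]=E[R_iD_if'(W_i)]+O(t_i^3N^{-3/2}).
\]
Now
\[
E[R_iD_i\mid\mathcal F_i]=ER_i^2+\sum_jE_{ij}\big[E[R_i\mid\eps_{ij}](C_j-E_{ij}C_j)\big].
\]
The $j$-th summand depends only on column $j$, so the summands are independent.
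Its $L^2$ norm is at most $t_{ij}^2/n$, because $E[R_i\mid\eps_{ij}]=E[R_i-E_{ij}R_i\mid\eps_{ij}]$.
Hence
\[
E[R_iD_if'(W_i)]=E[R_iD_i]\,Ef'(W_i)+O\Big(n^{-1}\Big(\sum_jt_{ij}^4\Big)^{1/2}\Big).
\]
Moreover, $E[R_iD_i]=E[R_iW]=O(t_i^2/N)$ and $Ef'(W_i)=Ef'(W)+O(t_i/\sqrt N)$.
Sum over $i$ and add the symmetric identity for the columns to obtain
\[
E[Wf(W)]=\Var(W)\,Ef'(W)+O(N^{-1/2}+M^{-1/2}).
\]
The derivative of $e^{\theta^2\Var(W)/2}Ee^{\mathrm i\theta W}$ in $\theta$ therefore tends to zero uniformly on compact sets.
Integrating from zero proves the claim.
\end{proof}

\subsection{The Bias--Variance Function}

\begin{lemma}\label{lem:rho}
(a) The function $\rho$ is nonincreasing and continuous on $(0,\infty)$ and satisfies (\ref{eq:rho}).
In particular, $\rho(0+)=\infty$ and $\rho(\infty)=1$.
(b) If $\mathcal V(u,\tau)$ stays bounded and $\tau_g\to0$ along a sequence, then $E|u_g|^2\to0$.
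(c) The function $H_z$ is continuous along sequences in which each of $c_1,c_2$ either is constant or tends to infinity.
\end{lemma}

\begin{proof}
(a) For the upper bound we use a sine function, as in the characteristic function methods of Kotekal and Gao (2024) and the work they cite.
The function $\psi_0(x)=\tau e^{1/(2\tau^2)}\sin(x/\tau)$ satisfies
\[
E\psi_0(Z+a)=\tau\sin(a/\tau),\qquad E\psi_0'(Z)=1,\qquad E\psi_0(Z)^2=\tau^2\sinh(\tau^{-2}).
\]
Multiply it by $\chi(x/R)$, where $\chi$ is smooth, even and compactly supported, with $0\le\chi\le1=\chi(0)$.
Since $|\chi((Z+a)/R)-\chi(a/R)|\lesssim|Z|/R$, the product has maximal bias at most $\tau+O(1/R)$.
Normalize the product to be a score and let $R\to\infty$.
This gives $\rho(\tau')\le\tau^2\sinh(\tau^{-2})$ for all $\tau'>\tau$, and letting $\tau\uparrow\tau'$ gives the upper bound.

For the lower bound, let $k_a(x)=e^{-a^2/2}\sinh(ax)$.
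Then $Ek_a(Z)^2=\sinh(a^2)$ and $E[Zk_a(Z)]=a$.
For $\psi\in\Psi$, oddness gives $E\psi(Z+a)=E[\psi(Z)k_a(Z)]$. Therefore
\[
\{E\psi(Z+a)-a\}^2=\big(E[\{\psi(Z)-Z\}\{k_a(Z)-aZ\}]\big)^2\le\{E\psi(Z)^2-1\}\{\sinh(a^2)-a^2\}.
\]
If $b(\psi)\le\tau$ and $a=2\tau$, the left side is at least $\tau^2$.
This proves (\ref{eq:rho}).
Monotonicity is clear.
Convex combinations of members of $\Psi$ belong to $\Psi$, so $\rho$ is convex. Being finite, it is continuous.

(b) For every $\epsilon>0$, splitting on $|u_g|\le\tau_g/\epsilon$ gives $E|u_g|^2\le\tau_g^2/\epsilon^2+\mathcal V(u,\tau)/\rho(\epsilon)$.
Now use $\rho(0+)=\infty$.

(c) The function $H_z$ is nondecreasing in each argument and at most $z\sqrt{V_\emptyset}$.
Near-minimizers thus have bounded $\mathcal V$, and $\tau_g\to0$ whenever $c_g\to\infty$.
By (b), replacing such $(u_g,\tau_g)$ by $(0,0)$ raises the objective by at most $o(1)$.
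The resulting value is at least $H_z$ at the limit point.
\end{proof}

\subsection{Least Favorable Fixed Effects}

Fix regular partitions for $U_1$ and $U_2$, with disjoint index sets $\mathcal R_1$ and $\mathcal R_2$.
For $r\in\mathcal R_g$, let $p_r$ be the probability of the cell and $\bar U_r$ the conditional mean of $U_g$ on it.
In expressions indexed by such an $r$, the vector $Z$ has dimension $T_g$.
The total variation of a measure $\nu$ is $|\nu|$.

\begin{lemma}[Duality]\label{lem:dual}
Let $c_1,c_2<\infty$.
There are vectors $\theta_0\in\R^k$ and $\theta_g\in\R^{T_g}$, finite nonnegative measures $\nu_r$, and odd functions $\phi_r$ with $E\phi_r(Z)^2<\infty$, such that
\begin{enumerate}
\item[(a)] $e_l'\theta_0\ge H_z(c_1,c_2)$;
\item[(b)] $\sum_{r\in\mathcal R_g}p_r|\nu_r|\le c_g$ for $g=1,2$;
\item[(c)] $(\nu_r*\varphi)(y)-(\nu_r*\varphi)(-y)=2\phi_r(y)\varphi(y)$ for almost all $y$;
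\item[(d)] $\theta_0'\Gamma_0\theta_0+\sum_g\sum_{r\in\mathcal R_g}p_rE\{(\bar U_r\theta_0+\theta_g)'Z-\phi_r(Z)\}^2\le z^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the Hilbert space of tuples $f=(f_0,(f_r)_r)$, where $f_0\in\R^k$ and the $f_r$ are odd functions, with $\|f\|^2=|f_0|^2+\sum_rp_rEf_r(Z)^2$.
Let $\mathcal D$ be the subspace on which all $f_r$ are smooth with compact support.
For $f\in\mathcal D$, put
\begin{gather*}
m_r(f)=E[Zf_r(Z)],\qquad\tau_g(f)=\max_{r\in\mathcal R_g}\sup_a|Ef_r(Z+a)|,\\
\mathcal N(f)=z\|f\|+c_1\tau_1(f)+c_2\tau_2(f),\\
\mathcal Jf=\Big(\Gamma_0^{1/2}f_0+\sum_rp_r\bar U_r'm_r(f),\ \sum_{r\in\mathcal R_1}p_rm_r(f),\ \sum_{r\in\mathcal R_2}p_rm_r(f)\Big).
\end{gather*}
The linear map $\mathcal J$ is onto $\R^k\times\R^{T_1}\times\R^{T_2}$.
\medskip

\noindent{\bf Step 1.}
We claim that $\mathcal Jf=(e_l,0,0)$ implies $\mathcal N(f)\ge H_z(c_1,c_2)$.
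Let $u_g$ equal $m_r=m_r(f)$ on cell $r$.
Then $Eu_g=0$ and $|f_0|^2=q(u)'\Gamma_0^{-1}q(u)$.
If $m_r\ne0$, put $d=m_r/|m_r|$ and
\[
\psi_r(x)=|m_r|^{-1}Ef_r\big(xd+(I-dd')Z\big).
\]
This function is odd, smooth and compactly supported, and $E[(d'Z)\psi_r(d'Z)]=1$.
Thus $\psi_r\in\Psi$.
Moreover, $|m_r|E\psi_r(d'Z+a)=Ef_r(Z+ad)$, so $|m_r|b(\psi_r)\le\tau_g(f)$.
By Jensen's inequality,
\[
|m_r|^2\rho\big(\tau_g(f)/|m_r|\big)\le|m_r|^2E\psi_r(d'Z)^2\le Ef_r(Z)^2 .
\]
Hence $\mathcal V(u,\tau(f))\le\|f\|^2$, which proves the claim.
\medskip

\noindent{\bf Step 2.}
The map $v\mapsto\inf\{\mathcal N(f):\mathcal Jf=v\}$ is a seminorm on a finite-dimensional space.
Let $\theta=(\theta_0,\theta_1,\theta_2)$ be a linear functional that it dominates and that agrees with it at $(e_l,0,0)$.
Then (a) holds by Step 1, and $\theta'\mathcal Jf\le\mathcal N(f)$ on $\mathcal D$.
We can write $\theta'\mathcal Jf=\langle f^\theta,f\rangle$, where
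\[
f^\theta_0=\Gamma_0^{1/2}\theta_0,\qquad f^\theta_r(y)=(\bar U_r\theta_0+\theta_g)'y\quad(r\in\mathcal R_g).
\]
The functions $a\mapsto Ef_r(Z+a)$ are continuous and vanish at infinity.
Embed $\mathcal D$ in $\mathcal H\times\prod_rC_0(\R^{T_g})$ by $f\mapsto(f,(Ef_r(Z+\cdot))_r)$.
Then $\mathcal N$ is the restriction of the seminorm
\[
(f,(h_r)_r)\mapsto z\|f\|+\sum_gc_g\max_{r\in\mathcal R_g}\sup|h_r| .
\]
Extend $\langle f^\theta,\cdot\rangle$ to the product space by the Hahn--Banach theorem.
By the Riesz representation theorems, there are $x\in\mathcal H$ with $\|x\|\le z$ and signed measures $\nu_r$ satisfying (b) such that
\begin{equation}\label{eq:riesz}
\langle f^\theta-x,f\rangle=\sum_rp_r\int Ef_r(Z+a)\,\nu_r(da)\qquad\text{for all }f\in\mathcal D .
\end{equation}
The integrands are odd in $a$.
We may therefore replace $\nu_r$ by the sum of its positive part and the reflection of its negative part.
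This makes $\nu_r$ nonnegative and preserves both $|\nu_r|$ and (\ref{eq:riesz}).

Set $\phi_r=f^\theta_r-x_r$.
Varying $f_0$ in (\ref{eq:riesz}) gives $x_0=\Gamma_0^{1/2}\theta_0$, so (d) is the inequality $\|x\|^2\le z^2$.
Varying $f_r$ shows that $\phi_r\varphi$ and $\nu_r*\varphi$ have the same integral against every odd test function.
Their odd parts thus agree almost everywhere, which is (c).
\end{proof}

\end{document}
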